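# Over-parameterise, Then Prune: Global Convergence at Minimal Width under Asymmetrical Node Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study shallow ReLU networks with a linear skip connection, in which a few heavy nodes are trained next to many lazy, NTK-scaled nodes. Under a small weight decay, the lazy nodes solve a Poisson equation. The force on a heavy node becomes the screened electrostatic field of the teacher neurons not yet learned, for any smooth positive input density. As a result, for every bias-free teacher with $k$ neurons, gradient descent with exactly $k$ heavy nodes and a growing weight decay on the lazy nodes recovers the teacher with probability tending to one. The lazy nodes can then be deleted without retraining. For positive teachers, heavy nodes sample the neurons almost in proportion to their weights, which gives a dimension-free pruning bound. The results are asymptotic and give no rate in the width, sample size or training time.

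## 1 Introduction

Small networks are hard to train. Even with Gaussian inputs and a teacher made of $k$ orthonormal ReLU neurons, a student with $k$ nodes can have spurious local minima (Safran & Shamir, 2018). Wide networks under the Neural Tangent Kernel (NTK) scaling are easy to train, but their nodes hardly move (Jacot et al., 2018; Chizat et al., 2019). Practitioners often train a wide network and then prune it.

Caron et al. (2025) studied a parameterisation suited to this practice. Node $j$ is multiplied by $\sqrt{\lambda_{m,j}}$, where

$$\lambda_{m,j}=\frac{\gamma}{m}+(1-\gamma)\frac{\widetilde\lambda_j}{\sum_{l\le m}\widetilde\lambda_l}.\tag{1}$$

They proved that the training error vanishes if $\gamma>0$, and that the heavy nodes move if $\gamma<1$. Their results do not say where these nodes go. Their pruning bound is for a linear activation and vanishes only at $\gamma=0$, which their convergence theorems exclude.

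We ask whether the lazy nodes can help the heavy ones, so that the pruned network solves a problem on which it could fail alone.

**Main contributions.** We take $\gamma$ close to one, add a skip connection, train the output weights of the heavy nodes, and apply weight decay to the lazy nodes.

1. As the weight decay vanishes, the potential that drives a heavy node converges to $(1-\Delta)^{-1}\mu$. Here $\Delta$ is the spherical Laplacian, and $\mu$ is the signed measure of teacher neurons minus heavy nodes. The limit does not depend on the input distribution (Theorem 4.1).
2. With $k$ heavy nodes, one run of gradient descent recovers any teacher with $k$ neurons (Theorem 5.1). There is no condition on the signs, angles or rank of the teacher.
3. We identify the neuron to which each node goes. For positive teachers of any size, $K$ nodes chosen before training attain the Maurey–Barron rate $1/K$, up to a term of order $(\log d/d)^2$ (Theorem 6.1).

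**Organisation of the paper.** Section 2 reviews earlier work and Section 3 defines the model. Sections 4–6 state the results and sketch their proofs. Section 7 discusses limitations. Complete proofs are in the Supplementary Material.

**Notations.** Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, with uniform probability measure $du$. Let $\mathbb P=\mathbb S/\{\pm1\}$, with the angle between lines as distance. Functions on $\mathbb P$ are even functions on $\mathbb S$. We extend functions on $\mathbb S$ homogeneously with degree one, so that $\nabla U(u)=\nabla_{\mathbb S}U(u)+U(u)u$. The $L^2$ norm under the input distribution is $\|\cdot\|_P$. Students have *nodes* and teachers have *neurons*.

## 2 Related work

**Teacher–student networks.** At minimal width with Gaussian inputs, Li et al. (2026) analyse the landscape and dynamics for two neurons. Zimmermann et al. (2026) show that a skip connection removes spurious minima with nonnegative student weights for coplanar teachers. Over-parameterised students learn orthonormal teachers (Li et al., 2020) and, with a three-stage algorithm, separated non-degenerate teachers (Zhou & Ge, 2024). These last two results need Gaussian inputs, but unlike ours they give polynomial running times. Mean-field guarantees use exponentially many feature-learning nodes (Chizat, 2022; Akiyama & Suzuki, 2021). We know of no earlier guarantee for $k$ feature-learning ReLU nodes and an arbitrary $k$-neuron teacher, even with Gaussian inputs.

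**Pruning.** Asymmetrical scaling was proposed for pruning by Wolinski et al. (2020). Raising the penalty on units selected for removal is the method of Wang et al. (2021). Existence and selection theorems (Malach et al., 2020; Ye et al., 2020) search a large network for a good subnetwork. Here the subnetwork is fixed in advance.

**Electrostatics.** The closest idea is that of Panigrahy et al. (2018). They view nodes as charges, construct special activations with almost harmonic interactions, and train one node at a time. We obtain such an interaction for the ordinary ReLU from the lazy nodes. Coulomb gradient flows of measures are studied by Chizat et al. (2026). Our volume arguments come from gravitational allocation (Nazarov et al., 2007; Holden et al., 2018).

**Other ingredients.** Xu et al. (2026) analyse the fast equilibration of the residual in wide networks with weight decay. The link between ReLU networks and the Radon transform appears in Ongie et al. (2020). Measuring small displacements by an $H^{-1}$ norm is the linearisation of optimal transport (Otto, 2001).

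## 3 Problem setup

### 3.1 Statistical model

Let $\sigma(z)=\max(z,0)$ and $\sigma'(z)=\mathbf 1_{\{z>0\}}$. The student is

$$f(x)=b^\top x+\sum_{j=1}^m\sqrt{\lambda_{m,j}}\,a_j\sigma(w_j^\top x).$$

We use (1) with $\widetilde\lambda_j=0$ for $j>K$, and write $\lambda_j=(1-\gamma)\widetilde\lambda_j$. Thus $\lambda_{m,j}=\gamma/m+\lambda_j$ and $\gamma=1-\sum_{j\le K}\lambda_j$.

Nodes $j\le K$ are *heavy* and the others are *lazy*. Their total outputs are $h$ and $g$, so $f=b^\top x+h+g$. The *pruned network* is $f^{\rm pr}=b^\top x+h$. A heavy node has direction $u_j=w_j/\|w_j\|$ and amplitude $\alpha_j=\sqrt{\lambda_{m,j}}\,a_j\|w_j\|$, and outputs $\alpha_j\sigma(u_j^\top x)$.

### 3.2 Training

Given $n$ iid observations, we run gradient descent with a single learning rate $\eta$ on

$$\frac1{2n}\sum_{i=1}^n(y_i-f(x_i))^2+\frac{\gamma\beta}{2}\sum_{j>K}\|w_j\|^2 .$$

The trained parameters are $b$, all the $w_j$, and $a_1,\dots,a_K$. Each step lasts a time $\eta$, and we interpolate linearly between steps. A *stage* is a time interval on which the weight decay $\beta$ is constant.

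### 3.3 Main assumptions

**Assumption 3.1 (Inputs).** We have $d\ge3$ and $\mathbb E\|x\|^4<\infty$. The measure $B\mapsto\mathbb E[\|x\|^2\mathbf 1_{\{x/\|x\|\in B\}}]$ on $\mathbb S$ has a positive $C^\infty$ density $\pi$.

Every finite mixture of non-degenerate Gaussians qualifies, with arbitrary means and covariances.

**Assumption 3.2 (Teacher).** We have $\mathbb E[y^2\|x\|^2]<\infty$ and

$$\mathbb E[y\mid x]=f^*(x)=b_*^\top x+\sum_{i=1}^kc_i\sigma(\theta_i^\top x),$$

where $k\geq1$, $c_i\ne0$, and the unit vectors $\theta_i$ are distinct in $\mathbb P$.

Every nonlinear bias-free shallow ReLU network has this form. No exact representation has fewer than $k$ nodes, since $f^*$ has kinks along $k$ hyperplanes. We put $\nu=\sum_ic_i\delta_{\theta_i}$ and $M=\sum_i|c_i|$.

**Assumption 3.3 (Initialisation).** The $w_{0j}$ are iid $\mathcal N(0,I_d)$, with directions $u_{0j}$. The lazy $a_j$ are independent uniform signs. The heavy $a_j$ and $b$ start at zero.

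## 4 The potential created by the lazy nodes and its limit

For a residual $r$, let $V_r(w)=\mathbb E[r(x)\sigma(w^\top x)]$. With many samples and small steps, a heavy node follows

$$\dot a_j=\sqrt{\lambda_j}\,V_r(w_j),\qquad \dot w_j=\sqrt{\lambda_j}\,a_j\nabla V_r(w_j),\qquad r=f^*-f.\tag{2}$$

For a signed measure $\mu$ on $\mathbb P$ and a field $\psi\in L^2(\mathbb S;\mathbb R^d)$, define

$$\mathcal C\mu(x)=\frac12\int|u^\top x|\,\mu(du),\qquad J\psi(x)=\int\sigma'(u^\top x)\,x^\top\psi(u)\,du .$$

The operator $\mathcal K=JJ^*$ is the limiting NTK. Up to a linear function, $f^*-h$ equals $\mathcal C\mu$ with $\mu=\nu-\sum_{j\le K}\alpha_j\delta_{u_j}$.

If the heavy nodes are slow, the rest of the network has time to solve the kernel ridge regression

$$\min_{\psi,b}\ \|\mathcal C\mu-J\psi-b^\top x\|_P^2+\beta\|\psi\|^2 .\tag{3}$$

Let $r_\beta^\mu$ be the optimal residual, and define the *potentials*

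$$U_\beta^\mu=\beta^{-1}V_{r_\beta^\mu},\qquad U^\mu=(1-\Delta)^{-1}\mu .$$

Both are linear in $\mu$. Only the first depends on the input distribution.

**Theorem 4.1 (Limiting potential).** Suppose Assumption 3.1 holds. Let $F,F'\subset\mathbb P$ be disjoint compact sets and let $q\in\mathbb N$. As $\beta\to0$,

$$\|U_\beta^\mu-U^\mu\|_{C^q(F')}\to0,$$

uniformly over signed measures $\mu$ supported in $F$ with total variation at most one.

Away from the support of $\mu$ we have $\Delta U^\mu=U^\mu$. Hence $|U^\mu|$ has no nonzero local maximum there, and a node that climbs $|U^\mu|$ has nowhere stable to stop.

**Proposition 4.2 (Field lines).** Let $\mu\neq0$ have finite support. For almost every $u_0$, the sign $\varsigma$ of $U^\mu(u_0)$ is nonzero, and the *field line* $\dot u=\varsigma\nabla_{\mathbb S}U^\mu(u)$ from $u_0$ reaches an atom $\xi^\mu(u_0)$ of $\mu$ in finite time. The weight of this atom has sign $\varsigma$.

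## 5 Global convergence analysis

Take $\lambda_j=\lambda^{3^j}$ for $j\le K$, where $\lambda$ is small. Train in $K+1$ stages. Stage $q$ has weight decay $\beta_q$ and duration $S/(\beta_q\lambda^{3^q/2})$, where $S$ is large. No parameter is frozen or reset between stages.

Define $\nu_1=\nu$ and, recursively,

$$\theta_{i_j}=\xi^{\nu_j}(u_{0j}),\qquad \nu_{j+1}=\nu_j-c_{i_j}\delta_{\theta_{i_j}} .$$

For $K\le k$, the indices $i_1,\dots,i_K$ are almost surely well defined and distinct.

**Theorem 5.1 (Global convergence at minimal width).** Suppose Assumptions 3.1–3.3 hold. Let $K\le k$ and $\epsilon>0$. Let $\mathcal E$ be the event that, at the end of training,

(a) $\operatorname{dist}(u_j,\theta_{i_j})\le\epsilon$ and $|\alpha_j-c_{i_j}|\le\epsilon$ for every $j\le K$;

(b) if $K=k$, then $\|f-f^*\|_P\le\epsilon$ and $\|f^{\rm pr}-f^*\|_P\le\epsilon$.

Then

$$\limsup_{S\to\infty}\ \limsup_{\beta_{K+1}\to0}\cdots\limsup_{\beta_1\to0}\ \limsup_{\lambda\to0}\ \limsup_{m,n,1/\eta\to\infty}\Pr(\mathcal E^c)=0 .$$

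In words, take $S$ large, then $\beta_1\ll\dots\ll\beta_{K+1}\ll1$, then $\lambda$ small, and finally $m$, $n$ and $1/\eta$ large. Almost every initialisation of the heavy nodes succeeds in this limit. The assignment of nodes to neurons does not depend on the input distribution.

**Remark 5.2.** Without the lazy nodes, the model can have a spurious valley even for $k=1$. Let $f^*(x)=\sigma(x_1)$ in $\mathbb R^3$. Draw $x$ from a mixture of four narrow Gaussians centred at $(\pm1,0,1)$ and $(0,\pm1,1)$. At the centres, $f^*$ agrees with $(x_1+x_2+x_3)/2-\sigma(x_2)$ but with no linear function. This model has $a_1<0$ and a smaller risk than every model with $a_1=0$. Every exact fit has $a_1>0$, so no continuous descent path leads to one.

**Sketch of the proof.** The scalings make the heavy nodes move one at a time. In stage $q$, node $q$ rotates while its amplitude is still negligible. By Theorem 4.1 and Proposition 4.2, it follows a field line into a small ball around a neuron.

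Theorem 4.1 says nothing very close to a neuron. A separate estimate shows that, within distance $\beta^{3/(2d)}$ of it, a node is held in place and grows to the correct amplitude. Raising $\beta$ enlarges this region until it contains the ball reached by node $q$.

The node then cancels the field of its neuron, so the next node sees only the remaining neurons. After $k$ such steps the lazy nodes have nothing left to fit, and weight decay removes their output.

## 6 Feature learning analysis

We now allow any $K$, including $K\ll k$. Take equal scalings $\lambda_1=\dots=\lambda_K=\lambda$ and a single stage, with weight decay $\beta$ and duration $S/(\beta\sqrt\lambda)$. Limits are taken as in Theorem 5.1: first in $m,n,\eta$, then in $\lambda$, $\beta$ and $S$. Put

$$\tau_d=\frac{1+\log(d-1)}{d-1},\qquad R^2=\sup_{u\in\mathbb S}\mathbb E(u^\top x)^2 .$$

**Theorem 6.1 (Law of the learned features).** Suppose Assumptions 3.1–3.3 hold.

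(a) For each $j\le K$, the final direction $u_j$ converges in probability in $\mathbb P$ to $\xi^\nu(u_{0j})$. The limits are iid teacher directions.

Now suppose that every $c_i$ is positive, and let $p_i=\Pr(\xi^\nu(u_{01})=\theta_i)$.

(b) We have $(1-\tau_d)p_i\le c_i/M$ for every $i$. In particular, $(p_i)$ is within $\tau_d$ of $(c_i/M)$ in total variation.

(c) Refitting the output weights of the pruned network gives

$$\limsup\ \mathbb E\min_{b',\alpha'}\Big\|f^*-b'^\top x-\sum_{j\le K}\alpha_j'\sigma(u_j^\top x)\Big\|_P^2\le\frac{M^2R^2}{4}\Big(\frac1K+\tau_d^2\Big).$$

The bound does not involve the number of neurons or their angles. Maurey's argument (see Barron, 1993) obtains the rate $1/K$ by sampling neurons in proportion to their weights. Part (b) says that gradient descent nearly performs this sampling.

For $\gamma=1$, nodes fixed in advance remain random features as $m\to\infty$. Polynomially many random features cannot approximate even one ReLU with vanishing error as $d\to\infty$ (Ghorbani et al., 2021).

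**Sketch of the proof.** The basin $B_i$ of $\theta_i$ is a union of field lines, so no flux crosses its boundary. Gauss's law gives $\int_{B_i}U^\nu=c_i$. A bound on the Green function gives $U^\nu\ge(1-\tau_d)M$, and (b) follows.

## 7 Discussion, limitations and further work

The lazy nodes do more than fit the training data. They replace the landscape of the heavy nodes by an electrostatic one, and are no longer needed once the heavy nodes have arrived.

The results are qualitative. We give no bound on the lazy width, sample size or training time, and we expect these to be at least exponential in $d$. Some cost is natural, since correlational statistical query algorithms need complexity $d^{\Omega(k)}$ for signed teachers (Diakonikolas et al., 2020).

We also need $\gamma$ close to one, and Theorem 5.1 uses widely separated scalings and a growing weight decay. We do not know whether Zipf scalings or a constant weight decay suffice. The proof relies on the kink of the ReLU, and does not cover smooth activations or biases. We have not run experiments.

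# Supplementary Material

Appendix A states the published results that we use. Appendices B and C concern the potentials and their field lines. Appendix D reduces gradient descent to motion in these potentials. Appendices E and F prove Theorems 5.1 and 6.1.

## A Useful facts

Put $\Lambda=1-\Delta$ and $\ell=(d+2)/2$. Let $H^s$ be the Sobolev space on $\mathbb P$, with norm $\|\varphi\|_s=\|\Lambda^{s/2}\varphi\|_{L^2}$.

**(F1)** The operator $\mathcal C$ multiplies spherical harmonics of even degree $p$ by a nonzero number of modulus $\asymp(1+p)^{-\ell}$. Moreover, $(\Delta+d-1)\mathcal C$ is a nonzero multiple of the Funk transform $\mathcal R$, which averages a function over $u^\perp\cap\mathbb S$ (Groemer, 1996, Chapter 3).

**(F2)** For smooth positive $\pi$, the operator $\mathcal R\pi\mathcal R$ is a classical elliptic pseudodifferential operator on $\mathbb P$ of order $2-d$. This is the point–hyperplane case of the theorem on normal operators of Radon transforms (Quinto, 1980; Guillemin, 1985).

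**(F3)** Classical scalar pseudodifferential operators on a compact manifold have the following properties (Taylor, 1981).

- An operator of order $t$ maps $H^{s+t}$ boundedly to $H^s$.
- A commutator of operators of orders $t$ and $t'$ has order $t+t'-1$.
- If smooth functions $\chi,\chi'$ have disjoint supports, then $\chi A\chi'$ has a smooth kernel.
- A symmetric injective elliptic operator of order $t$ has an elliptic inverse of order $-t$.
- If $A$ has positive order and positive principal symbol, then $\langle A\varphi,\varphi\rangle\ge-C\|\varphi\|_0^2$ for real $\varphi$ (Gårding's inequality).

**(F4)** Let $\mathcal I$ be a VC class of indicators, and let $\varphi$ be square-integrable. The expected supremum over $I\in\mathcal I$ of the deviation of the empirical mean of $I\varphi$ is at most $C_{\mathcal I}\|\varphi\|_{L^2}/\sqrt n$ (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1).

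## B The regularised potential

### B.1 Proof of Theorem 4.1

**Step 1: an equation for the potential.** Write $r=r_\beta^\mu$ and $U_\beta=U_\beta^\mu$. Let $Q$ be the orthogonal projection, for $\|\cdot\|_P$, onto the complement of the linear functions.

Optimality in (3) gives $Qr=r$ and $\psi=J^*r/\beta=\nabla U_\beta$. Since $\sigma(z)=(|z|+z)/2$, the first identity shows that $V_r=\mathcal C(\pi r)$. This function is even, and lies in $H^\ell$ by (F1). Splitting gradients into radial and tangential parts, and integrating by parts, gives

$$J\psi(x)=\int\Big[\sigma(u^\top x)U_\beta(u)+\nabla_{\mathbb S}\sigma(u^\top x)\cdot\nabla_{\mathbb S}U_\beta(u)\Big]du=\mathcal C\Lambda U_\beta(x).\tag{S.1}$$

Hence $r=Q\mathcal C(\mu-\Lambda U_\beta)$, and

$$\beta U_\beta=\Gamma(\mu-\Lambda U_\beta),\qquad \Gamma=\mathcal C\pi Q\mathcal C .$$

The operator $\Delta+d-1$ is invertible on even functions. By (F1) and (F2), $\mathcal C\pi\mathcal C$ is therefore elliptic of order $-2\ell$. It differs from $\Gamma$ by a finite-rank operator with a smooth kernel.

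Even and linear functions are orthogonal under $du$, and $\pi\asymp1$. Thus

$$\|Q\varphi\|_P\asymp\|\varphi\|_P\quad\text{for even homogeneous }\varphi .\tag{S.2}$$

It follows that $\langle\Gamma\varphi,\varphi\rangle=\|Q\mathcal C\varphi\|_P^2\asymp\|\varphi\|_{-\ell}^2$. By (F3), $A=\Gamma^{-1}$ is elliptic of order $2\ell$. It satisfies $\langle A\varphi,\varphi\rangle\asymp\|\varphi\|_\ell^2$, so its principal symbol is positive. We have shown that

$$T_\beta U_\beta=\mu,\qquad T_\beta=\Lambda+\beta A .\tag{S.3}$$

The operator $T_\beta$ is symmetric, elliptic and at least the identity, so it is invertible.

**Step 2: an estimate uniform in $\beta$.** Let $\|\varphi\|_{s,\beta}=\|\varphi\|_{s+2}+\beta\|\varphi\|_{s+2\ell}$. We claim that

$$\|\varphi\|_{s,\beta}\le C_s\|T_\beta\varphi\|_s\qquad(s\in\mathbb R,\ 0<\beta\le1).\tag{S.4}$$

For $s\ge0$, Gårding's inequality gives

$$\|T_\beta\varphi\|_s^2\ge\|\varphi\|_{s+2}^2+2\beta\langle\Lambda^{s+1}A\varphi,\varphi\rangle\ge\|\varphi\|_{s+2}^2-C\|\varphi\|_0^2 .$$

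Also $\|\varphi\|_0\le\|T_\beta\varphi\|_0\le\|T_\beta\varphi\|_s$. So $T_\beta^{-1}:H^s\to H^{s+2}$ is bounded uniformly in $\beta$. Duality extends this to $s\le-2$, and interpolation to all $s$. The other half of (S.4) follows from $\beta A\varphi=T_\beta\varphi-\Lambda\varphi$.

**Step 3: regularity away from $F$.** The measures $\mu$ are bounded in $H^{-d}$, so $\|U_\beta\|_{-d,\beta}\le C$.

Suppose that $\|\chi U_\beta\|_{s,\beta}$ is bounded, uniformly in $\beta$ and $\mu$, for each smooth $\chi$ supported outside $F$. Given such a $\chi$, choose another one, $\chi'$, equal to one near the support of $\chi$. Since $\chi\mu=0$,

$$T_\beta(\chi U_\beta)=[T_\beta,\chi]\chi'U_\beta-\beta\chi A(1-\chi')U_\beta .$$

By (F3), the first term has $H^{s+1}$ norm at most $C\|\chi'U_\beta\|_{s,\beta}$, and the second is bounded in every Sobolev norm. Then (S.4) bounds $\|\chi U_\beta\|_{s+1,\beta}$. By induction, $\chi U_\beta$ is uniformly bounded in every $H^s$. The same argument with $\beta=0$ applies to $\chi U^\mu$.

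**Step 4: convergence.** By (S.3), $U^\mu-U_\beta=\beta\Lambda^{-1}AU_\beta$, which is $O(\beta)$ in $H^{-d-2\ell}$. Interpolating with Step 3 shows that $\chi(U^\mu-U_\beta)\to0$ in every $H^s$, uniformly in $\mu$. Take $\chi=1$ near $F'$ and apply the Sobolev embedding. ∎

### B.2 The potential close to a neuron

Let $\zeta=\beta^{1/d}$ and $\varrho_\beta=\zeta^{3/2}$.

**Lemma B.1.** Fix $\theta\in\mathbb P$ and $c\ne0$, and let $E_\beta=U_\beta^{\delta_\theta}(\theta)$. Then $E_\beta\to\infty$ as $\beta\to0$. Moreover, $W=U_\beta^{c\delta_\theta-\alpha\delta_u}$ has the following properties, uniformly in $u$ and in $|\alpha|\le2|c|$.

(a) If $\operatorname{dist}(u,\theta)\le\varrho_\beta$, then $W(u)/E_\beta-(c-\alpha)\to0$.

(b) If $\operatorname{dist}(u,\theta)=\varrho_\beta$, then the derivative of $\operatorname{sign}(c)W$ at $u$, in the direction away from $\theta$, tends to $-\infty$.

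*Proof.* Give $H^{-\ell}$ the inner product $\langle\mu,\mu'\rangle_\beta=\langle T_\beta^{-1}\mu,\mu'\rangle$, with norm $|\cdot|_\beta$. Then $U_\beta^\mu(u)=\langle\mu,\delta_u\rangle_\beta$. Let $u(t)$ be a unit-speed geodesic from $\theta$, and put $\phi(t)=\delta_{u(t)}$.

Uniformly in $\beta$, the norm $|\cdot|_\beta$ is equivalent to the one obtained by replacing $T_\beta$ with $\Lambda+\beta\Lambda^\ell$. For the latter, the inner product of $\phi(t)$ and $\phi(t')$ is

$$\sum_{p\text{ even}}\omega_p\,P_p(\cos(t-t')),\qquad \omega_p\asymp\frac{(1+p)^{d-4}}{1+(\zeta p)^d},$$

where $P_p$ is the Gegenbauer polynomial with $P_p(1)=1$. The function $P_p(\cos t)$ is positive definite. Its Fourier coefficients form a probability distribution on $[-p,p]$, with second moment $p(p+d-2)/(d-1)$. Therefore

$$|\phi'(t)|_\beta^2\asymp\sum_p\omega_pp^2\asymp\zeta^{1-d},$$

$$|\phi'(t)-\phi'(t')|_\beta^2\lesssim\sum_p\omega_pp^2\min\{1,p^2(t-t')^2\}\lesssim\zeta^{-d}|t-t'| .$$

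Also $|\phi(t)|_\beta^2\asymp\sum_p\omega_p$. This sum tends to infinity, and lies between constant multiples of $\zeta^{3-d}$ and $\zeta^{3-d}\log(1/\zeta)$.

For $t\le\varrho_\beta$ we get $|\phi(t)-\phi(0)|_\beta^2\lesssim\zeta^{4-d}$. This is negligible compared with $E_\beta=|\phi(0)|_\beta^2$, which proves (a).

For (b), let $O_t$ be the rotations along the geodesic, acting on functions, and let $X$ be their generator. They commute with $\Lambda$, and $[A,X]$ has order $2\ell$. Hence

$$\Big|\frac d{dt}\langle T_\beta O_t\varphi,O_t\varphi\rangle\Big|\le C\langle T_\beta O_t\varphi,O_t\varphi\rangle,$$

with $C$ independent of $\beta$. Passing to dual norms, $\log|\phi(t)|_\beta$ is uniformly Lipschitz. Thus $|\langle\phi(t),\phi'(t)\rangle_\beta|\lesssim\zeta^{3-d}\log(1/\zeta)$.

At $t=\varrho_\beta$, the outward derivative of $W$ is

$$-c\,\langle\phi(t)-\phi(0),\phi'(t)\rangle_\beta+(c-\alpha)\langle\phi(t),\phi'(t)\rangle_\beta .$$

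The first inner product equals $t|\phi'(t)|_\beta^2(1+O(\sqrt{t/\zeta}))\asymp\zeta^{5/2-d}$. It tends to infinity and dominates the second. ∎

## C Field lines and proof of Proposition 4.2

By symmetry, $U^{\delta_\theta}(u)=G(\theta^\top u)$ for an even function $G$. Since $\Lambda^{-1}=\int_0^\infty e^{-t}e^{t\Delta}dt$, this potential is positive and has mean one. On $(-1,1)$ it solves $(1-\rho^2)G''-(d-1)\rho G'=G$, so it is analytic there. Put $v(\rho)=(1-\rho^2)^{(d-3)/2}$ and $Z=\int_0^1v$. Integrating the equation gives

$$(1-\rho^2)^{(d-1)/2}G'(\rho)=\int_0^\rho Gv\ \uparrow\ Z\qquad(\rho\uparrow1).\tag{S.5}$$

Since $d\ge3$, both $G(\rho)$ and $\sqrt{1-\rho^2}\,G'(\rho)$ tend to infinity.

Let $U=U^\mu$ and fix a sign $\varsigma$. By (S.5), in a small ball around an atom of sign $\varsigma$, the field $\varsigma\nabla_{\mathbb S}U$ has inward component at least one. A line that enters this ball reaches the atom in finite time. Near an atom of the other sign, $\varsigma U<0$.

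For $\epsilon>0$, let $N_\epsilon$ be the set of points with $\varsigma U\ge\epsilon$ whose line never reaches an atom. The value $\varsigma U$ does not decrease along these lines. They therefore stay away from all atoms and exist for all time. Along them the divergence of the field is $\varsigma\Delta U=\varsigma U\ge\epsilon$.

By Liouville's formula, the image of $N_\epsilon$ at time $t$ has measure at least $e^{\epsilon t}$ times that of $N_\epsilon$. The total measure is one, so $N_\epsilon$ is null. Finally, $U$ is analytic and not identically zero on the connected complement of the atoms. Hence $U\ne0$ almost everywhere. ∎

## D Secondary lemmas on the dynamics

We condition on $w_{01},\dots,w_{0K}$. It suffices to prove the theorems for almost every value of these vectors, by Fatou's lemma applied along sequences of parameters. Since $\mathbb E\|g_0\|_P^2\le\mathbb E\|x\|^2$, we may also assume that $\|g_0\|_P$ is at most an arbitrarily large constant.

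We write $o(1)$ for a term that vanishes in probability, uniformly in time, as $m,n,1/\eta\to\infty$. We write $o_\lambda(1)$ if it vanishes when this limit is followed by $\lambda\to0$. Unless stated otherwise, constants may depend on $S$ and the weight decays, but not on $\lambda$. In both theorems, $\lambda_j\le\lambda$ for all $j$.

We stop the process when some heavy node has $|\alpha_j|=3M$, or when $\|w_j\|^2-a_j^2$ differs from $\|w_{0j}\|^2$ by $\|w_{0j}\|^2/2$. Before this time,

$$|a_j|<\|w_j\|,\qquad \|w_{0j}\|^2/2\le a_j^2+\|w_j\|^2\le C/\sqrt{\lambda_j}.\tag{S.6}$$

The lemmas below hold up to the stopping time. We shall see that it is not reached.

**Lemma D.1 (Large width and sample size).** For almost every $t$, equations (2) hold up to $o(1)$, and

$$\dot g=\gamma(\mathcal Kr-\beta g)+o(1),\qquad \dot b=\mathbb E[r(x)x]+o(1),\tag{S.7}$$

where the first error is measured in $\|\cdot\|_P$.

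*Proof.* In this proof $\lambda$, and hence the time horizon, is fixed. Let $\mathcal I$ consist of the constant one and the functions $\sigma'(w^\top x)$. For $I\in\mathcal I$, put

$$D_t(I)=\frac1n\sum_i(y_i-f_t(x_i))I(x_i)x_i,\qquad Y_t=\sup_{s\le t}\sup_{I\in\mathcal I}\|D_s(I)\| .$$

Let $\underline t$ be the last step before $t$, and let $I_j(x)=\sigma'(w_j(\underline t)^\top x)$. A lazy node satisfies exactly

$$\dot w_j=\frac{\sqrt{\gamma/m}\,a_jD_{\underline t}(I_j)-\gamma\beta w_j(t)}{1-\gamma\beta(t-\underline t)} .$$

By homogeneity of the ReLU,

$$\dot g(x)=(1+O(\eta))\,\gamma\Big[\frac1m\sum_{j>K}\sigma'(w_j(t)^\top x)\,x^\top D_{\underline t}(I_j)-\beta g(x)\Big],\tag{S.8}$$

where the prefactor does not depend on $x$. So $f_t$ is $g_0$ times a scalar in $[0,1]$, plus a mixture of functions $I(x)z^\top x$ in which $\|z\|$ has total mass at most $C(1+\int_0^tY)$.

Apply (F4), conditionally on the initialisation, to $Iyx$, $Ig_0x$ and $II'xx^\top$ with $I,I'\in\mathcal I$. Their empirical means converge uniformly, at a rate independent of $m$, because $\mathbb E[g_0(x)^2\|x\|^2]\le\mathbb E\|x\|^4$. With probability tending to one, it follows that $Y_t\le C(1+\int_0^tY)$. By Grönwall's inequality, $Y$ is bounded.

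Consequently $D_t(I)=\mathbb E[r_tIx]+o(1)$, uniformly in $I$. The speeds of $r_t$ and of the heavy parameters are also bounded, so these change by $o(1)$ during one step.

By Assumption 3.1,

$$\mathbb E\big[\|x\|^2|\sigma'(w^\top x)-\sigma'(w'^\top x)|\big]\le C\angle(w,w').\tag{S.9}$$

Together with (S.6), this gives the equations for the heavy nodes. The equation for $b$ is the case $I=1$.

Each lazy $w_j(t)$ is a positive multiple of $w_{0j}+O(m^{-1/2})$. So all but a vanishing fraction of the lazy nodes turn by a vanishing angle. By (S.9), we may replace both directions in (S.8) by $u_{0j}$. The resulting operator converges to $\mathcal K$ by the law of large numbers in Hilbert–Schmidt norm. ∎

By (2) and homogeneity, the derivative of $\|w_j\|^2-a_j^2$ is $o(1)$. The second stopping condition is therefore not met.

Put $\kappa_j=a_j/\|w_j\|$, so that $\alpha_j=\sqrt{\lambda_{m,j}}\,\kappa_j\|w_j\|^2$. Let $U_t=U_\beta^\mu$, where $\mu=\nu-\sum_{j\le K}\alpha_j\delta_{u_j}$ at time $t$.

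**Lemma D.2 (Slow heavy nodes).** For small $\lambda$, at almost every time,

$$|\dot\kappa_j|+\|\dot u_j\|+\Big|\frac d{dt}\log\|w_j\|\Big|\le C\sqrt{\lambda_j}.\tag{S.10}$$

After the first $\log(1/\lambda)$ time units of a stage, $(g,b)$ is within $o_\lambda(1)$ of the ridge solution for the target $f^*-h$, and

$$\begin{aligned}
\dot\kappa_j&=\beta\sqrt{\lambda_j}\,\big[(1-\kappa_j^2)U_t(u_j)+o_\lambda(1)\big],\\
\dot u_j&=\beta\sqrt{\lambda_j}\,\big[\kappa_j\nabla_{\mathbb S}U_t(u_j)+o_\lambda(1)\big],\\
\dot\alpha_j&=\beta\lambda_j(a_j^2+\|w_j\|^2)\big[U_t(u_j)+o_\lambda(1)\big].
\end{aligned}\tag{S.11}$$

*Proof.* Consider (S.7) without errors, with a fixed target in place of $f^*-h$. The ridge solution is an equilibrium, and it is a bounded linear function of the target.

For the zero target, write $g_t=e^{-\gamma\beta t}g_0+J\psi_t$ with $\psi_0=0$. Then $(\psi,b)$ follows the gradient flow of half the objective in (3), at rate $\gamma$ in $\psi$, with an exponentially decaying forcing. The objective is strongly convex, because $\beta>0$ and $\mathbb E[xx^\top]\succ0$. So the semigroup of this linear system has norm at most $Ce^{-ct}$, uniformly in $\gamma\in[1/2,1]$.

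Let $e_t$ be the distance from $(g,b)$ to the ridge solution for the current $f^*-h$. By (2) and (S.6),

$$\|\dot h\|_P\le C\sum_j\lambda_j(a_j^2+\|w_j\|^2)\|r\|_P+o(1)\le C\sqrt\lambda\,(1+e_t)+o(1).$$

In a stage that starts at $t_0$, Duhamel's formula gives

$$e_t\le Ce^{-c(t-t_0)}e_{t_0}+C\sqrt\lambda\,\Big(1+\sup_{t_0\le s\le t}e_s\Big)+o(1).$$

For small $\lambda$, induction over the stages shows that $e_t$ is bounded. It is $o_\lambda(1)$ once $t\ge t_0+\log(1/\lambda)$. Now use $\|\nabla V_r\|\le R\|r\|_P$ and rewrite (2) in the new variables. ∎

The next lemma is deterministic. Let $\mu\ne0$ be the sum of some atoms of $\nu$, and let $N$ be the set of the other teacher directions. Call $u_0$ *regular for $\mu$* if Proposition 4.2 holds at $u_0$ and its field line avoids $N$. Almost every $u_0$ is regular, since finitely many curves form a null set.

**Lemma D.3 (Following a field line).** Let $u_0$ be regular for $\mu$, with sign $\varsigma$ and endpoint $\theta$. There is $S_0$ such that, for all $S\ge S_0$ and $\varrho>0$, there are $\epsilon',\beta_0,\kappa_0>0$ with the following property.

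Let $\beta\le\beta_0$. Let $(\kappa,u)$ be a Lipschitz path in $[-1,1]\times\mathbb S$ that starts within $\epsilon'$ of $(0,u_0)$. Suppose that, whenever $\operatorname{dist}(u,N)\ge\epsilon'$,

$$|\kappa'-(1-\kappa^2)U_\beta^\mu(u)|\le\epsilon',\qquad \|u'-\kappa\nabla_{\mathbb S}U_\beta^\mu(u)\|\le\epsilon' .$$

Then $\operatorname{dist}(u(s),\theta)\le\varrho$ and $\varsigma\kappa(s)\ge\kappa_0$ for all $s\in[S_0,S]$ at which the path is defined.

*Proof.* First consider the exact system with $U^\mu$ in place of $U_\beta^\mu$. Both $\varsigma\kappa$ and $\varsigma U^\mu(u)$ are positive and nondecreasing for $s>0$. So $u$ traverses its field line and reaches $\theta$ at a finite time $S_0$.

By (S.5), we may shrink $\varrho$ so that the closed ball $B$ of radius $\varrho$ around $\theta$ has two properties. It contains no other teacher direction, and $\varsigma\nabla_{\mathbb S}U^\mu$ has inward component at least two on $\partial B$. Choose $0<s_1<S_0$ at which the exact path is inside $B$ with $\varsigma U^\mu>3$. Let $\kappa_0$ be half its value of $\varsigma\kappa(s_1)$.

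On $[0,s_1]$ the exact path stays away from all teacher directions. Apply Theorem 4.1 and Grönwall's inequality. For small $\epsilon'$ and $\beta_0$, the perturbed path at time $s_1$ is inside $B$, with $\varsigma\kappa>\kappa_0$ and $\varsigma U_\beta^\mu(u)>2$. Also, $\varsigma\nabla_{\mathbb S}U_\beta^\mu$ has inward component at least one on $\partial B$.

As long as $u\in B$, $\varsigma\kappa\ge\kappa_0$ and $\varsigma U_\beta^\mu(u)\ge1$, the following hold for small $\epsilon'$.

- The path cannot cross $\partial B$, since $\epsilon'<\kappa_0$.
- The value $\varsigma\kappa$ increases when it is near $\kappa_0\le1/2$.
- The derivative of $\varsigma U_\beta^\mu(u)$ is at least $\min_{z\ge0}(\kappa_0z^2-\epsilon'z)=-\epsilon'^2/(4\kappa_0)$.

If $S\epsilon'^2<4\kappa_0$, all three conditions persist until time $S$. ∎

## E Proof of Theorem 5.1

Almost surely, each $u_{0j}$ is regular for $\nu_j$. Take $S$ larger than all the corresponding values of $S_0+1$, and write $\varrho_q=\varrho_{\beta_q}$. We show by induction that the following holds at the start of stage $q$.

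> **(H$_q$)** Every node $j<q$ satisfies $\operatorname{dist}(u_j,\theta_{i_j})\le\varrho_q/2$ and $0<\alpha_j/c_{i_j}\le3/2$, with $|\kappa_j|$ bounded below independently of $\lambda$. Every heavy node $j\ge q$ is within $o_\lambda(1)$ of its initialisation.

This is immediate for $q=1$. Assume (H$_q$), and put $\beta=\beta_q$.

**Step 1: negligible motions.** By (S.10), the nodes $j>q$ move by $o_\lambda(1)$ during the stage, and $\|w_q\|$ stays bounded if $q\le K$. So every heavy node $j\ge q$ has amplitude $o_\lambda(1)$. Since $\|U_\beta^{\delta_u}\|_{C^1}\le C/\beta$, these nodes contribute $o_\lambda(1)$ to $U_t$ in $C^1$.

During the first $\log(1/\lambda)$ time units, every $\kappa_j$, $u_j$ and $\log\|w_j\|$ changes by $o_\lambda(1)$. In particular, $\alpha_j$ changes by a factor $1+o_\lambda(1)$ for $j<q$. From then on, (S.11) applies.

**Step 2: earlier nodes stay and grow.** Consider the conditions

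$$\operatorname{dist}(u_j,\theta_{i_j})\le\varrho_q,\qquad 0<\alpha_j/c_{i_j}\le2\qquad(j<q).\tag{S.12}$$

Fix $j<q$ and write $(c,\theta)=(c_{i_j},\theta_{i_j})$. While (S.12) holds, the other neurons and the other nodes of index less than $q$ are at a distance from $\theta$ that is bounded below. By Theorem 4.1, their potentials are bounded in $C^1$ near $\theta$, uniformly in $\beta$.

Lemma B.1(a) therefore provides $\epsilon_\beta>0$, tending to zero with $\beta$, such that the last bracket in (S.11) is within $\epsilon_\beta E_\beta$ of $E_\beta(c-\alpha_j)$. Whenever $|\alpha_j-c|\ge2\epsilon_\beta$, the amplitude moves towards $c$ at speed at least $\lambda_j/C$.

For small $\beta$, this preserves the second condition in (S.12). It also keeps $|\alpha_j|$ above the smaller of its starting value and $|c|/2$. Since $|\alpha_j|\asymp\sqrt{\lambda_j}\,|\kappa_j|/(1-\kappa_j^2)$, the value $|\kappa_j|$ remains bounded below independently of $\lambda$.

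The sign of $\kappa_j$ is that of $c$. By Lemma B.1(b) and (S.11), $u_j$ moves inwards whenever $\operatorname{dist}(u_j,\theta)=\varrho_q$. This preserves the first condition.

Hence (S.12) holds throughout the stage, and the stopping time is not reached. If $q\ge2$, then after a time $C/\lambda_{q-1}$,

$$|\alpha_j-c_{i_j}|\le2\epsilon_\beta\qquad\text{for all }j<q.\tag{S.13}$$

This time is a fraction $O(\sqrt{\lambda_{q-1}})$ of the stage.

**Step 3: node $q$ finds a new neuron.** Suppose $q\le K$, and measure time from the start of the stage by $s=\beta\sqrt{\lambda_q}\,t\in[0,S]$. The waiting periods in Steps 1 and 2 have length $o_\lambda(1)$ on this clock. By (S.10), node $q$ moves by $o_\lambda(1)$ during them. Afterwards,

$$U_t=U_\beta^{\nu_q}+\sum_{j<q}U_\beta^{c_{i_j}\delta_{\theta_{i_j}}-\alpha_j\delta_{u_j}}+o_\lambda(1)\quad\text{in }C^1 .$$

By Theorem 4.1, (S.12), (S.13) and the smoothness of $G$, the middle sum tends to zero as $\beta\to0$. The convergence holds in $C^1$ on compact sets that avoid $N=\{\theta_{i_j}:j<q\}$, uniformly in time.

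Apply Lemma D.3 with $\mu=\nu_q$ and $\varrho=\varrho_{q+1}/2$. Its constants depend on $\beta_{q+1}$ but not on $\beta_q$. Its hypotheses thus hold once $\beta_q$, and then $\lambda$, are small enough.

Node $q$ ends the stage within $\varrho_{q+1}/2$ of $\theta_{i_q}$. Its amplitude is small and has the sign of $c_{i_q}$, and $|\kappa_q|\ge\kappa_0$. Since $\varrho_q\le\varrho_{q+1}/2$ for small $\beta_q$, this proves (H$_{q+1}$).

**Step 4: conclusion.** In stage $K+1$, (S.12) and (S.13) give part (a).

Let $K=k$. Then $\|Q(f^*-h)\|_P$ tends to zero in the iterated limit. Let $\bar g$ and $\bar r$ be the kernel part and the residual of the ridge solution for $f^*-h$. Comparison with $\psi=0$ gives $\|\bar r\|_P\le\|Q(f^*-h)\|_P$. Hence $\|Q\bar g\|_P\le2\|Q(f^*-h)\|_P$.

By (S.1), $\bar g$ is even. So (S.2) gives $\|\bar g\|_P\le C\|Q(f^*-h)\|_P$, with $C$ depending only on $\pi$. By Lemma D.2, both $r$ and $g$ tend to zero. Since $f^*-f=r$ and $f^*-f^{\rm pr}=r+g$, part (b) follows. ∎

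## F Proof of Theorem 6.1

**(a)** By (S.10), every heavy $\|w_j\|$ stays bounded. All amplitudes are therefore $o_\lambda(1)$, the stopping time is not reached, and $U_t=U_\beta^\nu+o_\lambda(1)$ in $C^1$. The nodes move by $o_\lambda(1)$ during the first $\log(1/\lambda)$ time units. Apply (S.11) and Lemma D.3 to each node, with $\mu=\nu$ and $N=\emptyset$.

**(b)** Let $U=U^\nu>0$, and let $B_i$ be the set of points whose field line ends at $\theta_i$. It has measure $p_i$, and $\sum_ip_i=1$.

Choose small disjoint balls $\Omega_i$ around the atoms, in which the field has a positive inward component. Let $\widetilde U$ be a smooth function equal to $U$ outside smaller concentric balls. Up to the atom itself, $B_i$ is the set of points whose trajectory under $\nabla_{\mathbb S}\widetilde U$ enters $\Omega_i$. This set is invariant under that flow for all real times. Differentiating its measure at time zero gives $\int_{B_i}\Delta\widetilde U=0$.

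On $B_i\setminus\Omega_i$ we have $\Delta\widetilde U=U$. By the divergence theorem and $\Delta U=U-\nu$, we have $\int_{\Omega_i}\Delta\widetilde U=\int_{\Omega_i}U-c_i$. Since $G$ increases on $[0,1)$,

$$c_i=\int_{B_i}U\,du\ge M\,G(0)\,p_i .$$

It remains to bound $G(0)$. Bounding $v(s)$ by $v(\rho)$, or by $s\,v(s)/\rho$, gives

$$\int_\rho^1v\le(1-\rho^2)^{(d-1)/2}\min\Big\{1,\frac1{(d-1)\rho}\Big\}.$$

The mean of $G$ is one, so (S.5) yields

$$1-G(0)=\frac1Z\int_0^1G'(\rho)\Big(\int_\rho^1v\Big)d\rho\le\int_0^1\min\Big\{1,\frac1{(d-1)\rho}\Big\}d\rho=\tau_d .$$

Thus $(1-\tau_d)p_i\le c_i/M$. The total variation distance is $\sum_i(p_i-c_i/M)_+\le\tau_d$.

**(c)** Let $\varphi_u(x)=|u^\top x|/2$. It differs from $\sigma(u^\top x)$ by a linear function, and $\|\varphi_u\|_P\le R/2$. Consider

$$\widehat f=\frac{(1-\tau_d)M}{K}\sum_{j\le K}\varphi_{\xi^\nu(u_{0j})} .$$

The terms are iid, so $\mathbb E\|\widehat f-\mathbb E\widehat f\|_P^2\le M^2R^2/(4K)$. Moreover,

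$$\mathcal C\nu-\mathbb E\widehat f=\sum_i\big(c_i-(1-\tau_d)Mp_i\big)\varphi_{\theta_i}.$$

By (b), these coefficients are nonnegative and sum to $\tau_dM$. The squared bias is therefore at most $\tau_d^2M^2R^2/4$.

The difference $f^*-\mathcal C\nu$ is linear. By (a) and bounded convergence, replacing $\xi^\nu(u_{0j})$ with $u_j$ changes the expected squared error by a vanishing amount. ∎
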